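# A short proof of global convergence for two spectral RMIL conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cai, Yue and Mo proved that their SRMIL and SMRMIL methods satisfy $\liminf_{k\to\infty}\|g_k\|=0$ under the standard Wolfe or Armijo line search, provided that the initial level set is bounded and the gradient is Lipschitz continuous near it. This paper derives their theorem from one observation: two consecutive step lengths cannot both be small. The proof is direct and self-contained, and it treats both methods and both line searches together. It requires only a continuously differentiable objective that is bounded below and whose gradient is Lipschitz continuous on the level set. Under these assumptions it also gives an $O(\epsilon^{-2})$ iteration bound and, for the Armijo search, convergence of the whole gradient sequence to zero.

**Keywords:** unconstrained optimization; spectral conjugate gradient methods; line search; global convergence; iteration complexity

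**Mathematics Subject Classification:** 65K10, 90C30

## 1. Introduction

Consider the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

for a continuously differentiable function $f$ with gradient $g$. Nonlinear conjugate gradient methods, which go back to Fletcher and Reeves [1], generate iterates

$$x_{k+1}=x_k+\alpha_kd_k. \tag{1.2}$$

The direction $d_k$ combines $g_k:=g(x_k)$ with $d_{k-1}$, and a line search supplies the step length $\alpha_k>0$.

Rivaie et al. [2, 3] introduced the RMIL and MRMIL conjugate parameters, whose denominator is $\|d_{k-1}\|^2$. Three-term variants of the RMIL method were later studied in [4, 5]. Recently, Cai, Yue and Mo [6] built two spectral methods, SRMIL and SMRMIL, on these parameters. Their main result [6, Theorem 3.1] states that both methods satisfy $\liminf_{k\to\infty}\|g_k\|=0$ under the standard Wolfe or Armijo line search, if the initial level set is bounded and $g$ is Lipschitz continuous in a neighborhood of it.

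Their proof, the only earlier one known to us, has two stages. The first establishes the Zoutendijk condition $\sum_k\|g_k\|^4/\|d_k\|^2<\infty$, with separate estimates for Wolfe steps, unit Armijo steps and backtracked Armijo steps. The second assumes that the gradients stay away from zero, bounds them above by compactness, and obtains a uniform bound on $\|d_k\|$ for each method in turn. This contradicts the first stage.

We argue with the step lengths instead. A step of length at most $1$ is always followed by one of length at least a fixed constant $a\in(0,1]$. Hence at least every second iteration lowers $f$ by a fixed multiple of $\|g_k\|^2$, and the theorem follows. The argument needs no Zoutendijk series, no compactness, and no upper or lower bound on the gradient norms.

Section 2 recalls the methods and credits the ideas that we use. Section 3 contains the proof, and Section 4 concludes.

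## 2. Motivation and algorithms

Write $y_{k-1}=g_k-g_{k-1}$ and let $\|\cdot\|$ be the Euclidean norm. The parameters of [2] and [3] are the cases $\nu=0$ and $\nu=1$ of

$$\beta_k=\frac{g_k^T(y_{k-1}-\nu d_{k-1})}{\|d_{k-1}\|^2}. \tag{2.1}$$

In [6] they are inserted into the spectral direction of Zhang, Zhou and Li [7]. Thus $d_1=-g_1$ and, for $k\ge2$,

$$d_k=-\Big(1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}\Big)g_k+\beta_kd_{k-1}=-g_k+\beta_kP_kd_{k-1}, \tag{2.2}$$

where $P_k=I-g_kg_k^T/\|g_k\|^2$ is the orthogonal projection onto $g_k^\perp$. The projection form was used by Cheng [8]. It shows at once that

$$g_k^Td_k=-\|g_k\|^2. \tag{2.3}$$

In particular, $d_k\ne0$ whenever $g_k\neq0$.

Fix $0<\rho<\sigma<1$ and $0<\delta<1$. The standard Wolfe search returns any $\alpha_k=t>0$ that satisfies both

$$f(x_k+td_k)\le f(x_k)+\rho t\,g_k^Td_k \tag{2.4}$$

and

$$g(x_k+td_k)^Td_k\ge\sigma g_k^Td_k. \tag{2.5}$$

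The standard Armijo search returns the first of $t=1,\delta,\delta^2,\dots$ that satisfies (2.4). Each search uses only one of $\sigma$ and $\delta$, and the other may be fixed arbitrarily in its range.

**Algorithm 1** (SRMIL for $\nu=0$ and SMRMIL for $\nu=1$; see [6])

- **Step 0.** Choose $x_1\in\mathbb R^n$ and a tolerance $\epsilon\ge0$. Put $k=1$.
- **Step 1.** Stop if $\|g_k\|\le\epsilon$.
- **Step 2.** Form $d_k$ from (2.1) and (2.2), with $d_1=-g_1$.
- **Step 3.** Obtain $\alpha_k$ from the Wolfe or the Armijo search.
- **Step 4.** Define $x_{k+1}$ by (1.2), increase $k$ by one, and go to Step 1.

Our proof draws on three known ideas.

First, when $y_{k-1}$ appears in the numerator of $\beta_k$, a short step keeps the next direction under control. Gilbert and Nocedal [9] formalized this as Property $(\ast)$. It is mentioned for the RMIL parameter in [6, Section 2], although the proof there does not use it. Estimate (3.3) below is a routine instance.

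Second, convergence follows quickly when sufficient descent is accompanied by a bound $\|d_k\|\le C\|g_k\|$ at every iteration. Kamandi and Amini [10] obtain such a bound through their choice of $\beta_k$, Li, Ni and Zhang [11] by truncation, and Mohammad et al. [12] by restarts. The last paper also derives an $O(\epsilon^{-2})$ iteration bound for the Armijo search.

Third, we compare $\alpha_k$ with the classical step of Curry [13] and Altman [14], the first point at which the slope along $d_k$ has risen to a given fraction of its initial value. We estimate that point by the usual calculation for Wolfe steps [15].

Algorithm 1 has no truncation or restart, and its Wolfe search imposes no upper limit on the step. The first idea therefore supplies the bound required by the second only after short steps. Our observation is that this is enough, because a long step already gives the desired decrease of $f$ by (2.4).

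## 3. Convergence analysis

Let $\Omega=\{x\in\mathbb R^n: f(x)\le f(x_1)\}$. We make two assumptions on the continuously differentiable function $f$.

**(H1)** $f_*:=\inf f>-\infty$.

**(H2)** There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\Omega$.

Both follow from the assumptions of [6]. There $\Omega$ is bounded, hence compact, so $f$ attains its minimum. The Lipschitz inequality is assumed there on a whole neighborhood of $\Omega$.

As usual, we take $\epsilon=0$ and suppose that $g_k\ne0$ for all $k$, since otherwise the algorithm stops at a stationary point. By (2.3) and (2.4),

$$f(x_k)-f(x_{k+1})\ge\rho\alpha_k\|g_k\|^2, \tag{3.1}$$

so every iterate lies in $\Omega$.

**Lemma 3.1.** *Let (H1) and (H2) hold, and run Algorithm 1 with either method and either line search. If $k\ge2$ and $\alpha_{k-1}\le1$, then*

$$\alpha_k\ge a:=\min\Big\{1,\ \frac{\delta(1-\sigma)}{L(L+2)^2}\Big\}. \tag{3.2}$$

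*Proof.* Since $\alpha_{k-1}\le1$, (H2) gives $\|y_{k-1}\|\le L\|d_{k-1}\|$. Thus $|\beta_k|\,\|d_{k-1}\|\le(L+1)\|g_k\|$ by (2.1), and (2.2) yields

$$\|d_k\|\le(L+2)\|g_k\|. \tag{3.3}$$

The slope $g(x_k+td_k)^Td_k$ is continuous in $t$ and equals $-\|g_k\|^2$ at $t=0$. It cannot stay below $-\sigma\|g_k\|^2$ for all $t>0$, because $f$ is bounded below. Let $\tau>0$ be the first point at which it equals $-\sigma\|g_k\|^2$.

Then (2.5) fails on $[0,\tau)$. Integrating the slope and using $\rho<\sigma$ shows that (2.4) holds on $[0,\tau]$. So the Wolfe search accepts no step below $\tau$, and the Armijo search rejects no step below $\tau$. For either search,

$$\alpha_k\ge\min\{1,\delta\tau\}. \tag{3.4}$$

By (2.4) at $t=\tau$, the point $x_k+\tau d_k$ lies in $\Omega$. Hence (H2) and (3.3) give

$$(1-\sigma)\|g_k\|^2=\big(g(x_k+\tau d_k)-g_k\big)^Td_k\le L\tau\|d_k\|^2\le L(L+2)^2\tau\|g_k\|^2 .$$

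Cancel $\|g_k\|^2$ and insert the resulting lower bound on $\tau$ into (3.4). □

**Theorem 3.1.** *Under (H1) and (H2), the SRMIL and SMRMIL methods with the standard Wolfe or Armijo line search satisfy*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Let $K=\{k:\alpha_k\ge a\}$. If $k-1\notin K$, then $\alpha_{k-1}<a\le1$, so $k\in K$ by Lemma 3.1. Thus $K$ contains at least one of any two consecutive indices. Summing (3.1) gives

$$\rho a\sum_{k\in K}\|g_k\|^2\le f(x_1)-f_*. \tag{3.5}$$

Hence $g_k\to0$ along the infinite set $K$. □

This proves [6, Theorem 3.1] in full. The following remarks are not needed for that purpose.

**Remark 3.1.** The set $K$ contains at least $N$ of the indices $1,\dots,2N$. Under (H1) and (H2), inequality (3.5) therefore gives, for either search,

$$\min_{1\le k\le2N}\|g_k\|^2\le\frac{f(x_1)-f_*}{\rho aN}\qquad(N\ge1).$$

Only the first $2N$ steps enter this estimate, so Algorithm 1 with tolerance $\epsilon>0$ stops after $O(\epsilon^{-2})$ iterations. With the Armijo search all steps are at most $1$, so $K$ contains every $k\ge2$. In that case $\sum_k\|g_k\|^2<\infty$, and the whole sequence $g_k$ tends to zero.

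**Remark 3.2.** The Armijo case of [6, Lemma 3.1] applies the Lipschitz inequality at a point between $x_k$ and a rejected trial point. That point is not shown to lie in the neighborhood where the inequality is assumed, so a further argument is needed there. The question does not arise above, since (H2) is applied only to $x_{k-1}$, $x_k$ and $x_k+\tau d_k$, all of which lie in $\Omega$.

## 4. Conclusions

For an objective that is bounded below and has a Lipschitz gradient on the initial level set, the SRMIL and SMRMIL methods never take two consecutive steps with $\alpha_k<a$, under either standard line search. Combined with the sufficient decrease condition, this gives the convergence theorem of Cai, Yue and Mo together with an explicit iteration bound. The argument also gives $g_k\to0$ for the Armijo search. We do not claim this last conclusion for the Wolfe search.

## References

1. R. Fletcher, C. M. Reeves, Function minimization by conjugate gradients, *Comput. J.*, **7** (1964), 149–154.
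2. M. Rivaie, M. Mamat, L. W. June, M. Ismail, A new class of nonlinear conjugate gradient coefficients with global convergence properties, *Appl. Math. Comput.*, **218** (2012), 11323–11332.
3. M. Rivaie, M. Mamat, A. Abashar, A new class of nonlinear conjugate gradient coefficients with exact and inexact line searches, *Appl. Math. Comput.*, **268** (2015), 1152–1163.
4. J. K. Liu, Y. M. Feng, L. M. Zou, Some three-term conjugate gradient methods with the inexact line search condition, *Calcolo*, **55** (2018), 16.
5. N. Salihu, P. Kumam, S. Salihu, T. Seangwattana, Some three-term RMIL conjugate gradient methods with descent property for solving optimization problems with application, *RAIRO Oper. Res.*, **60** (2026), 1269–1286.
6. Y. Cai, H. Yue, C. Mo, Applications of two sufficient descent spectral conjugate gradient methods in image denoising, *AIMS Mathematics*, **11** (2026), 8635–8654. https://doi.org/10.3934/math.2026355
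7. L. Zhang, W. J. Zhou, D. H. Li, Global convergence of a modified Fletcher-Reeves conjugate gradient method with Armijo-type line search, *Numer. Math.*, **104** (2006), 561–572.
8. W. Cheng, A two-term PRP-based descent method, *Numer. Funct. Anal. Optim.*, **28** (2007), 1217–1230.
9. J. C. Gilbert, J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM J. Optim.*, **2** (1992), 21–42.
10. A. Kamandi, K. Amini, A globally convergent gradient-like method based on the Armijo line search, arXiv:1904.06321, 2019.
11. B. Li, T. Ni, Z. Zhang, A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient, arXiv:2204.07930, 2022.
12. H. Mohammad, M. S. Muhammad, K. Mohammed, H. Choi, A family of spectral restart conjugate gradient methods with iterative complexity, and their applications to image restoration, arXiv:2612.02940, 2026.
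13. H. B. Curry, The method of steepest descent for non-linear minimization problems, *Quart. Appl. Math.*, **2** (1944), 258–261.
14. M. Altman, Generalized gradient methods of minimizing a functional, *Bull. Acad. Polon. Sci. Sér. Sci. Math. Astronom. Phys.*, **14** (1966), 313–318.
15. P. Wolfe, Convergence conditions for ascent methods, *SIAM Rev.*, **11** (1969), 226–235.
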